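\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{On Pareto orders of stable matchings under partial priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

We study how the stable matchings of a school choice problem can be ordered
by Pareto dominance when students have strict preferences but priorities need
not be total orders. For partial order priorities, Kitahara and Okumura (2023)
show that each Pareto chain is stable for a single profile of total order
extensions, so that it lies in a distributive lattice. We show that chains
cannot be replaced by any other poset in this theorem, even for weak order
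priorities. With acyclic priorities, no restriction on the order survives:
every finite poset is the order of all stable matchings of a problem with at
most one intransitive school. With weak order priorities, every poset of
dimension at most two and every poset with at most six elements occurs. Both
bounds are tight, because a seven-element poset of dimension three does not
occur even with partial order priorities. Moreover, only
$2^{O(N^{11/6}\log N)}$ posets with $N$ elements occur with partial order
priorities, so almost all posets are excluded. Total, weak, partial and
acyclic priorities generate four different classes of posets.

\newpage

\section{Introduction}

When every school ranks the students by a total order, the stable matchings
form a distributive lattice under Pareto dominance (Knuth (1976), who credits
Conway). Blair (1984) shows that nothing more can be said about this order,
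because every finite distributive lattice occurs. En and Faenza (2025) obtain
the counterpart for path-independent choice functions, under which every
finite lattice occurs.

However, priorities in school choice are often not total orders. They are weak
orders when students are tied (Erdil and Ergin (2008)), and they may be only
partial orders or acyclic relations when some priority violations are allowed
(Dur et al. (2019) and Kitahara and Okumura (2021)). It is well known that
ties already destroy the lattice; see, for example, Manlove (2002). To our
knowledge, previous studies do not examine which orders take its place.

The closest result is due to Kitahara and Okumura (2023, Theorem 1). If the
priorities are partial orders, then any chain of stable matchings has a common
extension; that is, the priorities can be extended to total orders so that all
members of the chain remain stable. Hence the Pareto order is a union of
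distributive lattices, and every chain is contained in one of them. They also
give an example in which the conclusion fails for acyclic priorities. We ask
how far this theorem can be improved. Does it hold for a configuration other
than a chain? Does some weaker restriction on the Pareto order hold without
transitivity? And does transitivity restrict the Pareto order at all?

We begin with two constructions. Every finite partially ordered set (hereafter
poset) is the Pareto order of \textit{all} stable matchings of a problem with
acyclic priorities, and one intransitive school is enough. With weak order
priorities, we obtain every poset of dimension at most two, in such a way that
no two incomparable stable matchings have a common extension.

Next, we show that transitivity restricts the Pareto order severely. There is
a poset with seven elements and dimension three that does not occur with
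partial order priorities, whatever the numbers of students, schools and seats.
It is a smallest such poset, since all posets with at most six elements occur
with weak order priorities. Furthermore, of the $2^{\Theta (N^{2})}$ posets
with $N$ elements, at most $2^{O(N^{11/6}\log N)}$ occur with partial order
priorities. The proofs use the theorem of Kitahara and Okumura (2023) to
represent the stable matchings immediately above a given one by cycles of a
digraph. This digraph refines the stable improvement cycle graph of Erdil and
Ergin (2008) and Kitahara and Okumura (2021). We then show that certain
patterns of cycles force the existence of further stable matchings.

These results have three applications. First, we return to common extensions.
For every poset, there is a problem with weak order priorities and a family of
stable matchings ordered as that poset in which only the chains have common
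extensions. In this sense, the chain assumption of Kitahara and Okumura (2023)
cannot be weakened.

Second, we compare the priority domains. One might hope to reduce acyclic
priorities to partial orders, or partial orders to weak orders, by adding
auxiliary students and schools. We show that no such reduction can preserve
the set of stable matchings together with its Pareto order.

Third, we consider consent to priority violations. If consent is unrestricted,
then the partially stable matchings of Dur et al. (2019) can form any finite
poset, even when the underlying priorities are total orders.

\section{Model and Results}

All posets are finite and nonempty. In a poset $Q$, we say that $y$
\textbf{covers} $x$ if $x<y$ and no $z$ satisfies $x<z<y$. The \textbf{dual}
of $Q$ is obtained by reversing its order. The \textbf{dimension} of $Q$ is
the least number of total orders whose intersection is $Q$, and its
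\textbf{width} is the largest number of pairwise incomparable elements.

We use the model of Kitahara and Okumura (2023). A \textbf{problem} is
$G=(I,S,P,\succ ,q)$, where $I$ and $S$ are finite sets of students and
schools. Student $i$ has a strict preference $P_{i}$ over
$S\cup \{\emptyset \}$, with weak version $R_{i}$. We write
$P_{i}:s\ s^{\prime }\cdots $ to list, from the best, all schools that $i$
prefers to the outside option $\emptyset $. School $s$ has $q_{s}\geq 1$ seats
and an asymmetric \textbf{priority relation} $\succ _{s}$ on $I$. This
relation is

\begin{description}
\item \textbf{acyclic} if there is no sequence
$i_{1}\succ _{s}i_{2}\succ _{s}\cdots \succ _{s}i_{k}\succ _{s}i_{1}$,

\item a \textbf{partial order} if it is transitive,

\item a \textbf{weak order} if it is also negatively transitive; that is,
$i\not\succ _{s}j$ and $j\not\succ _{s}k$ imply $i\not\succ _{s}k$,

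\item a \textbf{total order} if it is a partial order that compares any two
students.
\end{description}

\noindent We denote these four domains by $\mathcal{A}$, $\mathcal{P}$,
$\mathcal{W}$ and $\mathcal{T}$, respectively.

A \textbf{matching} $\mu $ gives each student $i$ an assignment
$\mu (i)\in S\cup \{\emptyset \}$ so that the set $\mu (s)$ of students at $s$
has at most $q_{s}$ members. School $s$ is \textbf{full} if $|\mu (s)|=q_{s}$.
Student $i$ \textbf{desires} $s$ at $\mu $ if $sP_{i}\mu (i)$. A matching
$\mu $ is \textbf{stable} if it is \textbf{individually rational}
($\mu (i)R_{i}\emptyset $ for all $i$), \textbf{non-wasteful} (every desired
school is full) and \textbf{fair} (if $i$ desires $s$ and $j\in \mu (s)$, then
$i\not\succ _{s}j$).

We write $\mu \leq \nu $ if $\nu (i)R_{i}\mu (i)$ for all $i$. Thus
$\mu <\nu $ means that $\nu $ Pareto dominates $\mu $. The \textbf{Pareto
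order} of $G$ is the set of all its stable matchings, ordered by $\leq $. We
say that $G$ \textbf{realizes} $Q$ if its Pareto order is isomorphic to $Q$.
For a domain $\mathcal{D}$, let $\mathcal{R}(\mathcal{D})$ be the class of
posets realized by problems in which every priority relation is in
$\mathcal{D}$. Note that the size of the problem is unrestricted.

An \textbf{extension profile} is a profile $\succ ^{\ast }$ of total orders
such that $\succ _{s}^{\ast }$ contains $\succ _{s}$ for all $s$. A matching
that is stable for an extension profile is clearly stable for $\succ $. A set
of matchings has a \textbf{common extension} if all of its members are stable
for one extension profile. The following two results are known.

\begin{remark}
\label{r:chain}(Kitahara and Okumura (2023, Theorem 1)) If all priorities are
partial orders, then every chain of stable matchings has a common extension.
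\end{remark}

\begin{remark}
\label{r:blair}(Knuth (1976) and Blair (1984); see Roth and Sotomayor (1990)
for schools with several seats) $\mathcal{R}(\mathcal{T})$ is the class of
finite distributive lattices.
\end{remark}

We first consider acyclic priorities.

\begin{theorem}
\label{t:acyclic}Every poset is in $\mathcal{R}(\mathcal{A})$. Moreover, a
poset with $N$ elements is realized by a problem with at most $3N$ students
and $N+2$ schools in which one priority relation is acyclic and all the others
are partial orders.
\end{theorem}

\textbf{Proof.} The case $N=1$ is trivial, so let $Q$ have $N\geq 2$ elements.
Let $J(x)=\{z\in Q\mid z\leq x\}$. Number the non-minimal elements as
$x_{1},\dots ,x_{M}$, where $M\geq 0$, so that $n_{t}=|J(x_{t})|$ is
nondecreasing in $t$, and let $n_{0}=1$. The \textbf{level} of $x_{t}$ is $t$,
and that of a minimal element is $0$. Then $|J(x)|=n_{t}$ if $x$ has level
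$t$, and $x<y$ implies that $x$ has a lower level than $y$.

The schools are $a,b,c_{0},\dots ,c_{M}$, where $q_{a}=N-1$, $q_{b}=n_{M}$ and
$q_{c_{t}}=1$. The students are $w_{z}$ for $z\in Q$, $r_{k}$ for
$2\leq k\leq n_{M}$, $h_{0},\dots ,h_{M}$ and $d$. Let
\begin{gather*}
P_{w_{z}}:b\ c_{1}\cdots c_{M}\ a,\qquad P_{r_{k}}:a\ b,\qquad P_{d}:a, \\
P_{h_{0}}:c_{M}\cdots c_{1}\ c_{0},\qquad
P_{h_{t}}:c_{t-1}\ a\ c_{t}\quad (t\geq 1).
\end{gather*}
The priorities consist of exactly the following comparisons.

\begin{description}
\item[School $a$:] $w_{z}\succ _{a}d$ for all $z$; $d\succ _{a}h_{t}$ for
$t\geq 1$; and $h_{t}\succ _{a}r_{k}$ for $t\geq 1$ and $k>n_{t-1}$.

\item[School $b$:] $r_{k}\succ _{b}w_{z}$ for all $k$ and $z$; and
$w_{z}\succ _{b}w_{z^{\prime }}$ for $z<z^{\prime }$.

\item[School $c_{t}$:] $h_{t}$ is above all other students; and, if $t\geq 1$,
$w_{z}\succ _{c_{t}}h_{0}$ for $z\in J(x_{t})$.
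\end{description}

\noindent The relation $\succ _{a}$ is acyclic and the others are partial
orders.\footnote{Student $d$ will keep $h_{t}$ out of $a$, while $h_{t}$
retains a claim against $r_{k}$ that $d$ does not have. This effect of
intransitivity also appears in Kitahara and Okumura (2026, Example 1).} The
total number of seats equals the number of students other than $d$.

For $x\in Q$ of level $t$, define $\mu _{x}$ as follows. Student $w_{z}$ is at
$b$ if $z\in J(x)$, and at $a$ otherwise. Student $r_{k}$ is at $a$ if
$k\leq n_{t}$, and at $b$ otherwise. Student $d$ is unmatched, and
\begin{equation}
h_{0}\text{ is at }c_{t},\quad h_{u}\text{ is at }c_{u-1}\text{ for }
1\leq u\leq t,\quad h_{u}\text{ is at }c_{u}\text{ for }u>t.  \label{e:level}
\end{equation}

First, we show that $\mu _{x}$ is stable. It is individually rational and
fills every school exactly. At $a$, nobody is above any $w_{z}$, and $h_{u}$
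desires $a$ only if $u>t$, in which case every $r_{k}$ at $a$ has
$k\leq n_{t}\leq n_{u-1}$. At $b$, fairness holds because no $r_{k}$ desires
$b$ and $J(x)$ is closed downward. At $c_{0},\dots ,c_{M}$, it holds because no
$h_{u}$ desires $c_{u}$ and each $w_{z}$ with $z\in J(x)$ has her first
choice.

Second, let $\mu $ be any stable matching. Each $h_{u}$ is matched, because
she is at the top of $\succ _{c_{u}}$. Each $r_{k}$ is matched, because $b$
must have a vacant seat or hold some $w_{z}$. If $d$ were matched, then some
other student would be unmatched. She would be some $w_{z}$, which contradicts
$w_{z}\succ _{a}d$. Thus $d$ is unmatched, and by fairness no $h_{u}$ is at
$a$. Therefore, $h_{0},\dots ,h_{M}$ fill $c_{0},\dots ,c_{M}$, and this forces
(\ref{e:level}) for some $t$.

The students $w_{z}$ and $r_{k}$ are exactly as many as the seats of $a$ and
$b$, and they accept both schools. By non-wastefulness, they fill these seats.
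Let $X=\{z\mid \mu (w_{z})=b\}$ and $Y=\{k\mid \mu (r_{k})=a\}$. Since $a$ is
full, $|X|=|Y|+1$. Moreover, $Y\subseteq \{2,\dots ,n_{t}\}$. This is trivial
if $t=M$, and otherwise it holds because $h_{t+1}$ desires $a$. Hence
$|X|\leq n_{t}$. If $t\geq 1$, then fairness at $c_{t}$ gives
$J(x_{t})\subseteq X$. Thus $X=J(x_{t})$, $Y=\{2,\dots ,n_{t}\}$ and
$\mu =\mu _{x_{t}}$. If $t=0$, then $Y$ is empty and $X=\{x\}$ for some $x$. By
fairness at $b$, $x$ is minimal, and so $\mu =\mu _{x}$.

Finally, if $x\leq y$, then $J(x)\subseteq J(y)$ and the level of $x$ is at
most that of $y$, so $\mu _{x}\leq \mu _{y}$. Conversely, if
$\mu _{x}\leq \mu _{y}$, then $\mu _{y}(w_{x})=b$; that is, $x\leq y$.
\textbf{Q.E.D.}\medskip

Next, we consider weak order priorities.

\begin{theorem}
\label{t:two}Every poset of dimension at most two is realized by a problem
with weak order priorities and unit capacities in which no two incomparable
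stable matchings have a common extension.
\end{theorem}

\textbf{Proof.} We may assume that $Q=\{1,\dots ,N\}$ with $N\geq 2$ and that,
for some permutation $\pi $, $k$ is weakly below $l$ in $Q$ if and only if
$k\leq l$ and $\pi (k)\leq \pi (l)$. The students are
$a_{1},\dots ,a_{N},b_{1},\dots ,b_{N-1}$ and the schools are
$s_{1},\dots ,s_{N-1},t_{1},\dots ,t_{N}$. Let
\begin{equation*}
P_{a_{k}}:s_{k}\ t_{\pi (k)}\ s_{k-1},\qquad P_{b_{k}}:t_{k}\ t_{k+1},
\end{equation*}
where $s_{0}$ and $s_{N}$ are omitted. For $1\leq k\leq N-1$, student
$a_{k+1}$ is above all others at $s_{k}$, and $b_{k}$ is above all others at
$t_{k+1}$. There are no further comparisons. Define $\mu _{k}$ by
\begin{equation*}
\mu _{k}(a_{i})=
\begin{cases}
s_{i} & \text{if }i<k, \\
t_{\pi (k)} & \text{if }i=k, \\
s_{i-1} & \text{if }i>k,
\end{cases}
\qquad \mu _{k}(b_{i})=
\begin{cases}
t_{i} & \text{if }i<\pi (k), \\
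t_{i+1} & \text{if }i\geq \pi (k).
\end{cases}
\end{equation*}
In an individually rational matching that matches everyone, exactly one
$a_{k}$ is outside $s_{1},\dots ,s_{N-1}$, and the matching must then be
$\mu _{k}$. Each $\mu _{k}$ is stable, because all schools are full and a
student has priority over others only at her last acceptable school.

Let $\mu $ be stable. Every student except $a_{1}$ has top priority at an
acceptable school and is therefore matched. Every school except $t_{N}$ is a
first choice of some student and is therefore full. Suppose that $a_{1}$ is
unmatched. Then $t_{N}$ is vacant, and successively $s_{1}$ holds $a_{2}$,
$s_{2}$ holds $a_{3}$, and so on. Hence the student $a_{k}$ with $\pi (k)=N$
desires $t_{N}$, which is a contradiction. Thus the stable matchings are
exactly $\mu _{1},\dots ,\mu _{N}$.

All students $a_{i}$ weakly prefer $\mu _{l}$ to $\mu _{k}$ if and only if
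$k\leq l$, and all students $b_{i}$ do so if and only if
$\pi (k)\leq \pi (l)$. Therefore, the problem realizes $Q$.

Finally, suppose that $k<l$ and $p=\pi (l)<\pi (k)$. At $\mu _{k}$, school
$t_{p}$ holds $b_{p}$ and is desired by $a_{l}$. At $\mu _{l}$, it holds
$a_{l}$ and is desired by $b_{p}$. No total order at $t_{p}$ makes both
matchings fair. \textbf{Q.E.D.}\medskip

We turn to the restrictions that transitivity imposes. We need the following
standard fact.

\begin{lemma}
\label{l:size}If $\mu $ is stable and $\mu \leq \nu $, then
$|\nu (s)|=|\mu (s)|$ for all $s$, and the same students are matched at $\mu $
and $\nu $.
\end{lemma}

\textbf{Proof.} A school that receives a new student at $\nu $ is full at
$\mu $. Hence $|\nu (s)|\leq |\mu (s)|$ for all $s$. On the other hand, by
individual rationality, every student matched at $\mu $ is matched at $\nu $.
Counting the matched students gives both claims. \textbf{Q.E.D.}\medskip

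Digraphs may have loops and parallel arcs. Paths and cycles are directed and
do not repeat vertices, and a path may consist of a single vertex. A
\textbf{circulation} is a set of arcs, possibly empty, that contains equally
many arcs entering and leaving each vertex. Every circulation is a union of
arc-disjoint cycles.

A poset $Q$ has the \textbf{circulation property} if, for each $x\in Q$, there
are a digraph $D_{x}$ and a cycle $C_{y}$ of $D_{x}$ for each $y$ covering $x$
such that

\begin{description}
\item[(C1)] the number of circulations of $D_{x}$ is at most
$|\{y\in Q\mid x\leq y\}|$,

\item[(C2)] for each $z\in Q$, the set
$\{y\mid y\text{ covers }x\text{ and }z\leq y\}$ is either empty or equal to
$\{y\mid y\text{ covers }x\text{ and }F\subseteq C_{y}\}$ for some set $F$ of
arcs.
\end{description}

\begin{lemma}
\label{l:circ}Every poset in $\mathcal{R}(\mathcal{P})$ has the circulation
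property. The dual of every poset in $\mathcal{R}(\mathcal{W})$ also has it.
\end{lemma}

\textbf{Proof.} Fix a stable matching $\mu $. Suppose that each matched
student $i$ is given a possibly empty list $o_{i}^{1},o_{i}^{2},\dots $ of
distinct schools other than $\mu (i)$, called her \textbf{options}. A
\textbf{reassignment} is a matching obtained from $\mu $ by moving some
students to their options without changing the number of students at any
school.

Consider the digraph whose vertices are the schools and a vertex $(i,t)$ for
each option $o_{i}^{t}$. Its arcs are
\begin{equation*}
\mu (i)\rightarrow (i,1)\rightarrow (i,2)\rightarrow \cdots \qquad \text{and}
\qquad (i,t)\rightarrow o_{i}^{t}.
\end{equation*}
Only one arc enters $(i,t)$. Hence, among the arcs of student $i$, a
circulation contains either none or exactly the path from $\mu (i)$ to one
option. Balance at a school means that its number of students is unchanged.
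Thus circulations correspond one-to-one to reassignments, and we have two
further facts.

\begin{description}
\item[(i)] The arc entering $(i,t)$ is used if and only if $i$ moves to some
$o_{i}^{u}$ with $u\geq t$.

\item[(ii)] A circulation properly contained in $C$ makes a proper subset of
the moves made by $C$.
\end{description}

First, suppose that the priorities are partial orders. Let $\Delta _{s}$ be
the set of students who desire $s$ at $\mu $. Let $s$ be an option of a
matched student $i$ if $i\in \Delta _{s}$ and no $j\in \Delta _{s}$ satisfies
$j\succ _{s}i$. List the options of each student from her worst to her best.
Every reassignment $\rho $ satisfies $\mu \leq \rho $, and it is stable.
Indeed, if $j$ desires $s$ at $\rho $, then $j\in \Delta _{s}$. Hence $s$ is
full, and $j$ is above neither a member of $\mu (s)$ nor a student for whom
$s$ is an option. This gives (C1).

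We show that every $\nu $ covering $\mu $ is a reassignment.\footnote{Once a
common extension is fixed, this is the usual argument for finding a rotation
(Irving and Leather (1986)) or a stable improvement cycle (Erdil and Ergin
(2008)).} By Remark \ref{r:chain}, $\mu $ and $\nu $ are stable for one
extension profile $\succ ^{\ast }$. Let $T=\{s\mid \nu (s)\neq \mu (s)\}$, which
is nonempty. For $s\in T$, Lemma \ref{l:size} gives a student
$j\in \nu (s)\setminus \mu (s)$, and $j\in \Delta _{s}$. Let $i_{s}$ be the
highest student in $\Delta _{s}$ under $\succ _{s}^{\ast }$. Since $i_{s}=j$ or
$i_{s}\succ _{s}^{\ast }j$, she does not desire $s$ at $\nu $. Hence
\begin{equation*}
\nu (i_{s})\,R_{i_{s}}\,s\,P_{i_{s}}\,\mu (i_{s}).
\end{equation*}
By Lemma \ref{l:size}, $i_{s}$ is matched at $\mu $. Thus $\mu (i_{s})\in T$,
and $s$ is an option of $i_{s}$. The map $s\mapsto \mu (i_{s})$ on $T$ has a
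cycle. The students $i_{s}$ along this cycle are distinct, and moving each of
them to $s$ gives a reassignment $\rho $ with $\mu <\rho \leq \nu $. Since
$\rho $ is stable, $\rho =\nu $.

By (ii), the circulation $C_{\nu }$ of a cover $\nu $ contains no smaller
nonempty circulation, so it is a cycle. For (C2), fix a stable matching
$\lambda $. The inequality $\lambda \leq \nu $ is the conjunction of the
conditions $\nu (i)R_{i}\lambda (i)$. If $\mu (i)R_{i}\lambda (i)$, then the
condition for $i$ holds for all reassignments $\nu $. Otherwise, either it
holds for none or, by (i), it says that $C_{\nu }$ contains a particular arc.
This gives (C2).

Second, suppose that the priorities are weak orders. For each school $s$ that
is full at $\mu $, choose $l_{s}\in \mu (s)$ such that
$l_{s}\not\succ _{s}j$ for all $j\in \mu (s)$. Now let $s$ be an option of $i$
if

\begin{description}
\item[(a)] $\mu (i)P_{i}sP_{i}\emptyset $, $s$ is full and
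$l_{s}\not\succ _{s}i$, and

\item[(b)] every school $u$ with $\mu (i)R_{i}uP_{i}s$ is full and satisfies
$i\not\succ _{u}l_{u}$.
\end{description}

\noindent List the options of each student from her best to her worst. Every
reassignment $\rho $ is individually rational and satisfies $\rho \leq \mu $.
If $i$ desires $u$ at $\rho $, then $u$ is full and $i\not\succ _{u}l_{u}$, by
the stability of $\mu $ or by (b). Every $j\in \rho (u)$ satisfies
$l_{u}\not\succ _{u}j$, by the choice of $l_{u}$ or by (a). Negative
transitivity gives $i\not\succ _{u}j$. Thus $\rho $ is stable, and (C1) holds
for the dual order.

Let $\mu $ cover $\nu $. Apply the first part of the proof at $\nu $. It shows
that no student who desires a school $u$ at $\nu $ is above a member of
$\mu (u)$. Let $\nu (i)\neq \mu (i)$. By Lemma \ref{l:size}, $s=\nu (i)$ is a
school, and it is acceptable to $i$. Since $i$ desires at $\nu $ every $u$ with
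$uP_{i}s$, (b) holds. There is also a student $j\in \mu (s)\setminus \nu (s)$,
and she desires $s$ at $\nu $. Hence $s$ is full and $j\not\succ _{s}i$. Together
with $l_{s}\not\succ _{s}j$, this gives (a). Therefore, $\nu $ is a
reassignment, and its circulation is a cycle by (ii).

Finally, the condition $\lambda (i)R_{i}\nu (i)$ holds for all reassignments
$\nu $ if $\lambda (i)R_{i}\mu (i)$. Otherwise, either it holds for none or, by
(i), it says that $C_{\nu }$ contains a particular arc. This gives (C2) for the
dual order. \textbf{Q.E.D.}\medskip

To use the circulation property, we need a result on digraphs. A
\textbf{pattern of size} $m$ consists of cycles $C_{1},\dots ,C_{m}$ and arcs
$e_{1},\dots ,e_{m}$ such that
\begin{equation*}
e_{k}\in C_{j}\quad \text{if and only if}\quad k\neq j.
\end{equation*}
A set $A\subseteq \{1,\dots ,m\}$ is \textbf{omissible} if some circulation $C$
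satisfies $A=\{k\mid e_{k}\notin C\}$. Distinct omissible sets come from
distinct circulations. For each $j$, list the indices $k\neq j$ in the order
in which the arcs $e_{k}$ are met when $C_{j}$ is traversed backward from a
fixed vertex. A $j$\textbf{-interval} is a nonempty set of consecutive entries
of this list.

\begin{lemma}
\label{l:interval}Let $A$ be a $j$-interval of a pattern. Suppose that
$\{j\}\cup A^{\prime }$ is not omissible for any $j$-interval
$A^{\prime }\subsetneq A$. Then either $A$ is omissible, or both
$\{j\}\cup A$ and the empty set are omissible.
\end{lemma}

\textbf{Proof.} Each singleton $\{k\}$ is omissible because of $C_{k}$. Thus,
let $A$ consist of $k_{1},\dots ,k_{r}$ in the order of the list, where
$r\geq 2$. Let $D^{\prime }$ be obtained from the given digraph $D$ by reversing
the arcs of $C_{j}$ and keeping their names. A set $Z$ is a circulation of
$D^{\prime }$ if and only if the symmetric difference $C_{j}\triangle Z$ is a
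circulation of $D$. Let $e_{k}$ go from $u_{k}$ to $v_{k}$ in $D^{\prime }$,
and let $H$ be $D^{\prime }$ without $e_{1},\dots ,e_{m}$.

For $1\leq t<r$, the reversed cycle $C_{j}$ contains a path $W_{t}$ of $H$ from
$v_{k_{t}}$ to $u_{k_{t+1}}$. For $k\in A$, the circulation
$C_{j}\triangle C_{k}$ of $D^{\prime }$ contains $e_{j}$ and $e_{k}$ but no other
arc of the pattern. It contains a cycle through $e_{k}$. This cycle must also
contain $e_{j}$, because otherwise $\{j,k\}$ would be omissible. Hence $H$ has
a path $W_{0}$ from $v_{j}$ to $u_{k_{1}}$ and a path $W_{r}$ from $v_{k_{r}}$
to $u_{j}$.

If $W_{0},\dots ,W_{r}$ are pairwise vertex-disjoint, then
\begin{equation*}
Z=e_{j}\,W_{0}\,e_{k_{1}}\,W_{1}\cdots e_{k_{r}}\,W_{r}
\end{equation*}
is a cycle of $D^{\prime }$, and $C_{j}\triangle Z$ shows that $A$ is omissible.

Otherwise, choose $a<b$ with $b-a$ minimal such that $W_{a}$ and $W_{b}$ meet.
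Let $v$ be the first vertex of $W_{b}$ that lies on $W_{a}$. Follow $W_{a}$ from
$v$ to its end, then $e_{k_{a+1}},W_{a+1},\dots ,e_{k_{b}}$, and then $W_{b}$ up
to $v$. By the choice of $a$, $b$ and $v$, this is a cycle of $D^{\prime }$.
Hence $\{j,k_{a+1},\dots ,k_{b}\}$ is omissible. By assumption,
$(a,b)=(0,r)$, so $\{j\}\cup A$ is omissible. Moreover, since $W_{0}$ and
$W_{r}$ meet, $H$ has a path from $v_{j}$ to $u_{j}$. This path and $e_{j}$ form
a cycle of $D^{\prime }$, which shows that the empty set is omissible.
\textbf{Q.E.D.}\medskip

Lemmas \ref{l:circ} and \ref{l:interval} exclude the following configurations.

\begin{proposition}
\label{p:three}Let $\mu $ be a stable matching.

\begin{enumerate}
\item Suppose that all priorities are partial orders and that exactly three
stable matchings $\nu _{1},\nu _{2},\nu _{3}$ Pareto dominate $\mu $. Then there
are no stable matchings $\lambda _{1},\lambda _{2},\lambda _{3}$ such that
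$\lambda _{k}\leq \nu _{j}$ if and only if $j\neq k$.

\item Suppose that all priorities are weak orders and that $\mu $ Pareto
dominates exactly three stable matchings $\nu _{1},\nu _{2},\nu _{3}$. Then
there are no stable matchings $\lambda _{1},\lambda _{2},\lambda _{3}$ such that
$\nu _{j}\leq \lambda _{k}$ if and only if $j\neq k$.
\end{enumerate}
\end{proposition}

\textbf{Proof.} Suppose that the first claim fails. For $j\neq k$,
$\nu _{j}\leq \nu _{k}$ would imply $\lambda _{k}\leq \nu _{k}$. Thus
$\nu _{1},\nu _{2},\nu _{3}$ are pairwise incomparable, and each covers $\mu $.
Let $C_{1},C_{2},C_{3}$ be their cycles in the digraph $D_{\mu }$ of Lemma
\ref{l:circ}. By (C2), there is a set $F_{k}$ such that $F_{k}\subseteq C_{j}$
if and only if $j\neq k$. Choosing $e_{k}\in F_{k}\setminus C_{k}$ gives a
pattern of size three.

By (C1), $D_{\mu }$ has at most four circulations. Hence the omissible sets are
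exactly $\{1\}$, $\{2\}$, $\{3\}$ and $\{1,2,3\}$, where the last comes from the
empty circulation. However, Lemma \ref{l:interval} with $j=3$ and $A=\{1,2\}$
shows that $\{1,2\}$ or the empty set is omissible, which is a contradiction.
The same argument for the dual order proves the second claim.
\textbf{Q.E.D.}\medskip

The \textbf{crown} is the poset on $x_{1},x_{2},x_{3},y_{1},y_{2},y_{3}$ whose
strict comparisons are $x_{k}<y_{j}$ for $j\neq k$. Let $Q_{7}$ be the crown
with one more minimal element $x$, which is below $y_{1}$, $y_{2}$ and $y_{3}$.
The \textbf{chevron} is the poset on $x,x^{\prime },y_{1},y_{2},z_{1},z_{2}$
generated by $x<y_{l}<z_{l}$ and $x^{\prime }<z_{l}$ for $l=1,2$. The next fact
is a part of the classification of the minimal posets of dimension three.

\begin{remark}
\label{r:six}(Trotter and Moore (1976) and Kelly (1977)) The crown, the
chevron and the dual of the chevron have dimension three. Every other poset
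with at most six elements has dimension at most two.
\end{remark}

The poset $Q_{7}$ has dimension three, because it contains the crown and is
the intersection of the three total orders
$x_{k+1}<x_{k+2}<x<y_{k}<x_{k}<y_{k+1}<y_{k+2}$, with indices modulo $3$. Hence
the following result also shows that the bound on the dimension in Theorem
\ref{t:two} is tight.

\begin{theorem}
\label{t:seven}Every poset with at most six elements is in
$\mathcal{R}(\mathcal{W})$. The seven-element poset $Q_{7}$ is not in
$\mathcal{R}(\mathcal{P})$.
\end{theorem}

\textbf{Proof.} The second claim follows from Proposition \ref{p:three}. For
the first, by Theorem \ref{t:two} and Remark \ref{r:six}, only three posets
remain.

First, take two schools $s$ and $t$ with two seats each and empty priorities.
Let $P_{i}:s\ t$ for $i=1,2,3$ and $P_{4}:t\ s$. The stable matchings are the
six matchings that match everyone. If we identify a matching with the set of
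students at $s$, then the strict comparisons are $\{k,4\}<\{k,l\}$ for distinct
$k,l\in \{1,2,3\}$. This is the crown.

Second, let $s_{0},s_{1},s_{2}$ have one seat each, let $t$ have two seats, and
let
\begin{gather*}
P_{i_{1}}:s_{0}\ s_{1},\qquad P_{i_{2}}:s_{0}\ s_{2}, \\
P_{j_{1}}:t\ s_{1}\ s_{2}\ s_{0},\qquad P_{j_{2}}:t\ s_{0},\qquad
P_{j_{3}}:s_{1}\ s_{2}\ t.
\end{gather*}
An individually rational matching that matches everyone is determined by the
student $j_{k}$ who is not at $t$ and by her school $s_{l}$. Denote it by
$[k,l]$. There are six such matchings, and $[k,l]\leq [k^{\prime },l^{\prime }]$
if and only if $k^{\prime }\in \{k,3\}$ and $l\in \{l^{\prime },0\}$. Thus their
order is generated by
\begin{equation*}
\lbrack 1,0]<[1,l]<[3,l]\quad \text{and}\quad \lbrack 2,0]<[3,l]\qquad
(l=1,2),
\end{equation*}
which is the chevron. Let $i_{1}$ be above all others at $s_{1}$, with no further
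comparisons. The six matchings are stable, since $i_{1}$ does not desire
$s_{1}$ at any of them. At any stable matching, $s_{0}$, $s_{1}$ and $t$ are
full, because each is the first choice of at least as many students as it has
seats. If $s_{2}$ were vacant, then $i_{2}$ would be at $s_{0}$ and $j_{3}$ at
$s_{1}$. Then $i_{1}$ would be unmatched, contradicting fairness at $s_{1}$.
Hence there is no other stable matching.

Third, reverse each of the five lists of acceptable schools. The same six
matchings now form the dual of the chevron. Replace the priorities as follows:
$i_{1}$ and $i_{2}$ are above the other three students at $s_{0}$, with no
further comparisons. The six matchings are again stable. At any stable
matching, $s_{0}$, $s_{1}$ and $s_{2}$ are full, because they are first choices.
If $t$ had a vacant seat, then $j_{3}$ would be alone at $t$, $j_{2}$ would be
at $s_{0}$, and $j_{1}$ would be at $s_{l}$ for some $l\in \{1,2\}$. Then
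$i_{l}$ would be unmatched, contradicting fairness at $s_{0}$. Hence there is
no other stable matching. \textbf{Q.E.D.}\medskip

The next result shows that $Q_{7}$ is far from exceptional. Throughout, posets
are counted up to isomorphism. There are at least
$2^{\lfloor N^{2}/4\rfloor }/N!$ posets with $N$ elements, because every
relation from $\lfloor N/2\rfloor $ lower elements to $\lceil N/2\rceil $ upper
elements defines one.

\begin{theorem}
\label{t:count}The number of $N$-element posets in $\mathcal{R}(\mathcal{P})$
is at most $2^{O(N^{11/6}\log N)}$. In particular, they are at most a fraction
$2^{-(1/4-o(1))N^{2}}$ of all $N$-element posets.
\end{theorem}

\textbf{Proof.} We first bound the size of a pattern.

\begin{lemma}
\label{l:many}A pattern in a digraph with at most $N$ circulations has size
$O(N^{2/3})$.
\end{lemma}

\textbf{Proof.} It suffices to find $\Omega (m^{3/2})$ omissible sets for a
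pattern of size $m\geq 2$. Call a $j$-interval $A$ \textbf{critical} if it is
inclusion-minimal among the $j$-intervals for which $\{j\}\cup A$ is omissible.
By Lemma \ref{l:interval}, a $j$-interval that contains no critical
$j$-interval is omissible.

We claim that a set $E$ equals $\{j\}\cup A$ for at most three pairs $(j,A)$ in
which $A$ is a critical $j$-interval. This is clear if $|E|\leq 3$. Suppose that
$E=\{j\}\cup A$ and $|A|\geq 3$. Every $k\in A$ lies in a two-element
$j$-interval properly contained in $A$. That interval contains no critical
$j$-interval, so it is omissible. On the other hand, by the minimality of $A$,
$\{j,k\}$ is not omissible for any $k\in A$. Thus $j$ is the only member of $E$
that lies in no omissible two-element subset of $E$, and $E$ determines
$(j,A)$.

Let $\ell =\lfloor \sqrt{m}\rfloor $ and $b=\lfloor (m-1)/\ell \rfloor $. For
each $j$, choose $b$ disjoint $j$-intervals of size $\ell $. Suppose that, for
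some $j$, at least $b/2$ of them contain no critical $j$-interval. Then all
their subintervals are omissible, which gives at least $b\ell ^{2}/4$ sets.
Otherwise, there are at least $b/2$ critical $j$-intervals for every $j$, and
the claim gives at least $mb/6$ omissible sets. Both numbers are
$\Omega (m^{3/2})$. \textbf{Q.E.D.}\medskip

Now let $Q\in \mathcal{R}(\mathcal{P})$ have elements $1,\dots ,N$. By Lemma
\ref{l:circ}, $Q$ has the circulation property. We show that $Q$ can be
described by $O(N^{11/6}\log N)$ bits.

We choose disjoint sets, called \textbf{blocks}, as follows. As long as some
$x$ is covered by at least $N^{5/6}$ elements that are in no block, we make
these elements a new block. At most $N^{1/6}$ blocks are made. At the end, each
$z\in Q$ is covered by fewer than $N^{5/6}$ elements outside the blocks. We
record these elements for every $z$, using $O(N^{11/6}\log N)$ bits in total.

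Fix a block $B$, whose members all cover $x$. We describe the sets
$B_{z}=\{y\in B\mid z\leq y\}$ for all $z\in Q$.

First, we simplify $D_{x}$. Delete the arcs that lie on no cycle, and then the
isolated vertices. Whenever a vertex has exactly one entering arc and exactly
one leaving arc, and these are distinct, merge the two arcs and delete the
vertex. These operations preserve (C1) and (C2). Consider a connected
component of the result, with $\alpha $ arcs and $\beta $ vertices. Either it is
a single loop or all its vertices have total degree at least three. In both
cases, $\alpha -\beta +1\geq \alpha /3$.

The real arc weights of the component that are balanced at every vertex form a
vector space of dimension $\alpha -\beta +1$. The cycles span this space.
Indeed, since every arc lies on a cycle, adding a large multiple of the sum of
all cycles makes any such vector nonnegative, and a nonnegative balanced vector
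is a combination of cycles. Thus the component has at least $\alpha /3$ cycles.
By (C1), the simplified digraph has at most $3N$ arcs, and we record it with
$O(N\log N)$ bits.

Second, the recorded digraph determines the lexicographically ordered list of
its at most $N$ circulations. We record $B$ and the position of $C_{y}$ in this
list for each $y\in B$, again with $O(N\log N)$ bits.

Third, let $z\in Q$. We record whether $B_{z}$ is empty. If it is not, then by
(C2) there is an inclusion-minimal set $F=\{e_{1},\dots ,e_{m}\}$ such that
$B_{z}=\{y\in B\mid F\subseteq C_{y}\}$. By minimality, for each $j$ there is
$y_{j}\in B$ whose cycle contains $F\setminus \{e_{j}\}$ but not $e_{j}$. These
cycles and arcs form a pattern, so $m=O(N^{2/3})$ by Lemma \ref{l:many}. We
record $F$ with $O(N^{2/3}\log N)$ bits.

Therefore, one block takes $O(N^{5/3}\log N)$ bits, and all blocks take
$O(N^{11/6}\log N)$ bits. The record determines a set of valid comparisons
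$z\leq y$ that includes every pair in which $y$ covers $z$. Its reflexive and
transitive closure is the order of $Q$. \textbf{Q.E.D.}\medskip

We do not claim that the exponent in Theorem \ref{t:count} is tight. There are
$(1+o(1))N!/2$ posets with $N$ elements and dimension at most two (El-Zahar and
Sauer (1988)). Hence Theorem \ref{t:two} gives a lower bound of
$2^{\Omega (N\log N)}$ for both $\mathcal{R}(\mathcal{W})$ and
$\mathcal{R}(\mathcal{P})$. The gap between the two bounds remains open.

The following example shows that the second part of Proposition \ref{p:three}
does not extend to partial orders.\medskip

\textbf{Example 1.} All indices are modulo $3$. Schools $s_{1},s_{2},s_{3}$ and
$t$ have one seat each, and schools $u$ and $v$ have three seats each. There
are ten students, with
\begin{gather*}
P_{w_{k}}:s_{k}\ t\ u\ v,\qquad P_{a_{k}}:u\ s_{k},\qquad
P_{b_{k}}:v\ s_{k}\qquad (k=1,2,3), \\
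P_{c}:s_{1}\ s_{2}\ s_{3}\ t.
\end{gather*}
The only priority comparisons are $a_{j}\succ _{u}w_{k}$ for $j\neq k+1$ and
$b_{j}\succ _{v}w_{k}$ for $j\neq k-1$. These relations are partial orders.

Let $\mu $ assign $c$ to $t$ and every other student to her first choice. Let
$\lambda _{k}$ be obtained from $\mu $ by exchanging the seats of $c$ and
$w_{k}$. These four matchings are stable, since all schools are full and all
$a_{j}$ and $b_{j}$ have their first choices.

Let $\nu <\mu $ be stable. By Lemma \ref{l:size}, everyone is matched at $\nu $.
Hence $\nu (c)=t$ and $\nu (w_{k})\in \{s_{k},u,v\}$. Let
\begin{align*}
X& =\{k\mid \nu (w_{k})=u\}, & X^{\prime }& =\{j\mid \nu (a_{j})=s_{j}\}, \\
Y& =\{k\mid \nu (w_{k})=v\}, & Y^{\prime }& =\{j\mid \nu (b_{j})=s_{j}\}.
\end{align*}
Since all schools are full, $|X|=|X^{\prime }|$, $|Y|=|Y^{\prime }|$ and
$X\cup Y=X^{\prime }\cup Y^{\prime }$. This union is nonempty because
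$\nu \neq \mu $. Fairness at $u$ requires $j=k+1$ for all $k\in X$ and
$j\in X^{\prime }$. Thus either $X$ is empty, or $X=\{k\}$ and
$X^{\prime }=\{k+1\}$. Likewise, either $Y$ is empty, or $Y=\{l\}$ and
$Y^{\prime }=\{l-1\}$. The equality of the unions then forces both $X$ and $Y$
to be nonempty, with $l=k+1$.

Therefore, $\nu $ is one of the three matchings $\nu _{j}$ that differ from
$\mu $ only in
\begin{equation*}
\nu _{j}(w_{j+1})=u,\quad \nu _{j}(w_{j+2})=v,\quad \nu _{j}(a_{j+2})=s_{j+2},
\quad \nu _{j}(b_{j+1})=s_{j+1}.
\end{equation*}
Each $\nu _{j}$ is stable, because $a_{j+2}\not\succ _{u}w_{j+1}$ and
$b_{j+1}\not\succ _{v}w_{j+2}$. Hence $\mu $ Pareto dominates exactly three
stable matchings. Every student other than $w_{k}$ weakly prefers
$\lambda _{k}$ to $\nu _{j}$, and $w_{k}$ does so if and only if $j\neq k$.
Thus $\nu _{j}\leq \lambda _{k}$ if and only if $j\neq k$.\medskip

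By Proposition \ref{p:three}, the Pareto order of Example 1 is in
$\mathcal{R}(\mathcal{P})$ but not in $\mathcal{R}(\mathcal{W})$.

\section{Applications}

\subsection{Common extensions}

Theorem \ref{t:two} implies that Remark \ref{r:chain} holds for no poset other
than a chain.

\begin{corollary}
\label{c:chain}For every poset $Q$, there are a problem with weak order
priorities and stable matchings $(\mu _{x})_{x\in Q}$ such that
$\mu _{x}\leq \mu _{y}$ if and only if $x\leq y$, and a subset of these
matchings has a common extension if and only if it is a chain.
\end{corollary}

\textbf{Proof.} If $Q$ is a chain, then Theorem \ref{t:two} and Remark
\ref{r:chain} apply directly. Otherwise, for each incomparable pair, choose two
total orders that extend $Q$ and rank this pair oppositely. Their intersection
is a poset of dimension at most two on the elements of $Q$. Take the problem of
Theorem \ref{t:two} for it.

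Now form the disjoint union of these problems, where each student finds the
schools of the other problems unacceptable and belongs to their lowest priority
classes. Let $\mu _{x}$ consist of the matchings that represent $x$. It is
stable. Since the chosen posets intersect in $Q$, we have
$\mu _{x}\leq \mu _{y}$ if and only if $x\leq y$. An incomparable pair has no
common extension in the problem chosen for it, and hence none in the union.
Chains have common extensions by Remark \ref{r:chain}. \textbf{Q.E.D.}\medskip

Kitahara and Okumura (2023, Corollary 2) express the set of stable matchings
for partial order priorities as a union over all extension profiles. Let
$\kappa (G)$ be the least number of extension profiles such that every stable
matching of $G$ is stable for one of them.

\begin{corollary}
If all priorities of $G$ are partial orders, then $\kappa (G)$ is at most the
width of its Pareto order. Every poset of dimension at most two is realized by
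a problem with weak order priorities for which equality holds.
\end{corollary}

\textbf{Proof.} A poset of width $w$ is a union of $w$ chains (Dilworth
(1950)), so Remark \ref{r:chain} gives the bound. In the problem of Theorem
\ref{t:two}, incomparable stable matchings need different profiles.
\textbf{Q.E.D.}\medskip

For example, a problem with $N\geq 2$ stable matchings may need $N-1$ extension
profiles even though one stable matching Pareto dominates all the others.

\subsection{Comparison of priority domains}

Example 1 of Kitahara and Okumura (2023) shows that extensions may lose a stable
matching when the priorities are only acyclic. That example keeps the students,
schools and preferences fixed. The next result allows all of them to be
changed.

\begin{corollary}
\label{c:hierarchy}$\mathcal{R}(\mathcal{T})\subsetneq \mathcal{R}(\mathcal{W})
\subsetneq \mathcal{R}(\mathcal{P})\subsetneq \mathcal{R}(\mathcal{A})$.
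\end{corollary}

\textbf{Proof.} The inclusions follow from those of the domains. The poset of
two incomparable elements separates the first two classes, by Remark
\ref{r:blair} and Theorem \ref{t:two}. Example 1 above separates the second and
the third. The poset $Q_{7}$ separates the last two, by Theorems
\ref{t:acyclic} and \ref{t:seven}. \textbf{Q.E.D.}\medskip

Thus the step from the weak orders of Erdil and Ergin (2008) to partial orders
produces Pareto orders that no pattern of ties can reproduce. The step from
partial orders to acyclic relations does the same, and this remains true if
the reproducing problem may have a constant factor more stable matchings.

\begin{corollary}
There is $c>0$ such that, for all large $n$, some problem with acyclic
priorities and $n$ stable matchings has the following property. Every problem
with partial order priorities that has $n$ stable matchings ordered in the same
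way has at least $c(n^{2}/\log n)^{6/11}$ stable matchings in total.
\end{corollary}

\textbf{Proof.} Let $N$ be the least number such that every $n$-element poset
is isomorphic to an induced subposet of a member of $\mathcal{R}(\mathcal{P})$
with at most $N$ elements. It exists by Corollary \ref{c:chain}. By Theorem
\ref{t:count},
\begin{equation*}
2^{\lfloor n^{2}/4\rfloor }/n!\leq N\cdot 2^{N}\cdot 2^{O(N^{11/6}\log N)}.
\end{equation*}
Hence $N^{11/6}\log N=\Omega (n^{2})$, which gives
$N=\Omega ((n^{2}/\log n)^{6/11})$. Apply Theorem \ref{t:acyclic} to an
$n$-element poset that requires $N$ elements. \textbf{Q.E.D.}

\subsection{Consent to priority violations}

Following Dur et al. (2019), let each school $s$ have a total order
$\succ _{s}$ and a set $V(s)$ of pairs $(i,j)$ for which the priority of $i$
over $j$ may be violated. A matching is \textbf{partially stable} if it is
individually rational and non-wasteful, and $(i,j)\in V(s)$ whenever $i$
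desires $s$, $j$ is at $s$ and $i\succ _{s}j$. We use the following facts.

\begin{remark}
\label{r:consent}(Kitahara and Okumura (2021, Remark 1; 2023, Proposition 2))
A matching is partially stable if and only if it is stable for the relations
${\succ _{s}}\setminus V(s)$. Every acyclic relation equals
${\succ _{s}}\setminus V(s)$ for some total order $\succ _{s}$ and some $V(s)$.
\end{remark}

Combining Remark \ref{r:consent} with Theorems \ref{t:acyclic}, \ref{t:seven}
and \ref{t:count}, we obtain our last result.

\begin{corollary}
If the sets $V(s)$ are unrestricted, then every poset is the Pareto order of
the partially stable matchings of some problem with total order priorities. If
${\succ _{s}}\setminus V(s)$ is required to be transitive for all $s$, then
$Q_{7}$ does not occur, and at most $2^{O(N^{11/6}\log N)}$ posets with $N$
elements occur.
\end{corollary}

The assumptions on consent in Dur et al. (2019) and Kitahara and Okumura (2021)
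imply this transitivity. Kitahara and Okumura (2026) show that, without it, the
stable improvement cycle mechanism and the efficiency adjusted deferred
acceptance mechanism may fail to be constrained efficient. Our results show
that transitivity also governs the set from which any such mechanism must
choose. It excludes almost all Pareto orders when it holds at every school, and
none when it may fail at a single school.

\section*{References}

\begin{description}
\item Blair, C. 1984. Every finite distributive lattice is a set of stable
matchings. J Combin Theory Ser A 37, 353--356.

\item Dilworth, R.P. 1950. A decomposition theorem for partially ordered sets.
Ann Math 51, 161--166.

\item Dur, U., Gitmez, A., Y\i lmaz, \"{O}. 2019. School choice under partial
fairness. Theor Econ 14(4), 1309--1346.

\item El-Zahar, M., Sauer, N.W. 1988. Asymptotic enumeration of
two-dimensional posets. Order 5, 239--244.

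\item En, C., Faenza, Y. 2025. All finite lattices are stable matching
lattices. Available at arXiv:2504.17916

\item Erdil, A., Ergin, H. 2008. What's the matter with tie-breaking?
Improving efficiency in school choice. Am Econ Rev 98(3), 669--689.

\item Irving, R.W., Leather, P. 1986. The complexity of counting stable
marriages. SIAM J Comput 15, 655--667.

\item Kelly, D. 1977. The 3-irreducible partially ordered sets. Canad J Math
29, 367--383.

\item Kitahara, M., Okumura, Y. 2021. Improving efficiency in school choice
under partial priorities. Int J Game Theory 50, 971--987.

\item Kitahara, M., Okumura, Y. 2023. On extensions of partial priorities in
school choice. arXiv preprint, first posted in May 2023.

\item Kitahara, M., Okumura, Y. 2026. Stable improvement cycle mechanism
versus efficiency-adjusted deferred acceptance mechanism beyond weak priority
orders. Available at arXiv:2609.12543

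\item Knuth, D.E. 1976. Mariages stables et leurs relations avec d'autres
probl\`{e}mes combinatoires. Les Presses de l'Universit\'{e} de Montr\'{e}al.

\item Manlove, D.F. 2002. The structure of stable marriage with indifference.
Discrete Appl Math 122, 167--181.

\item Roth, A.E., Sotomayor, M. 1990. Two-Sided Matching: A Study in
Game-Theoretic Modeling and Analysis. Cambridge University Press.

\item Trotter, W.T., Moore, J.I. 1976. Characterization problems for graphs,
partially ordered sets, lattices, and families of sets. Discrete Math 16,
361--381.
\end{description}

\end{document}
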